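# Limits of Valid Inequalities for the Synchronization Bus Timetabling Problem on Long Planning Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Knapsack, half-cross and fix-sync inequalities are known to strengthen the mixed integer program of the Synchronization Bus Timetabling problem. We determine how much further its linear bound can be improved in the worst case. We assume that all lines share headway bounds $h<H$, that all nodes share a waiting window of length $L$, and that the planning period is long compared with headways and travel times. The published relaxation then has worst-case ratio $(1+\lfloor L/h\rfloor)/\lambda$ to the optimum, where $\lambda=(L/h+L/H)/2$. One more inequality per pair of lines and node gives the ratio $\sigma/\lambda$. Here $\sigma$ is the best long-run synchronization rate of two lines at one node, which we find in closed form for $L\le hH/(H-h)$.

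The ratio $\sigma/\lambda$ is a barrier: for each fixed margin below it there is a $c>0$ for which the following holds. With two lines of $f$ trips and $O(\log f)$ nodes, the margin is not gained by all valid inequalities on one node and $f^c$ further trips, even after $f^c$ levels of Sherali–Adams lifting. Branch-and-bound with these inequalities needs $2^{f^c}$ leaves to gain it. With $|I|$ lines, any linear formulation that is independent of which nodes are counted needs $2^{|I|^c}$ inequalities. For $L<h$, the knapsack inequalities already attain the barrier.

**Keywords:** bus timetabling; synchronization; valid inequalities; integrality gap; extended formulations.

## 1 Introduction

A bus network is planned in stages: first lines and frequencies, then timetables, then vehicles and drivers (Ceder, 2007). Later stages inherit whatever the timetable loses, so a planner wants both a good timetable and a proof of its quality. That proof is usually a linear relaxation, refined by cuts and by branch-and-bound (B&B).

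The Synchronization Bus Timetabling problem (SBT) chooses almost evenly spaced departures so that as many pairs of trips as possible meet within a waiting window. It descends from the models of Ceder et al. (2001) and Eranki (2004), and it was formulated and proved NP-hard by Ibarra-Rojas and Rios-Solis (2012). Ibarra-Rojas, Fouilhoux, Kedad-Sidhoum and Rios-Solis (2012), cited below as IFKR, added knapsack, half-cross and fix-sync inequalities; the journal version is Fouilhoux et al. (2016). They report gaps below 1% on networks with 200 lines, and they ask for tighter fix-sync inequalities and for planning periods that cover a whole day. We know of no earlier worst-case analysis of their bound.

Limits of linear programming are better understood for constraint satisfaction. Charikar et al. (2009) proved Sherali–Adams gaps for Max-Cut and unique games on sparse random graphs. Chan et al. (2016) and Kothari et al. (2017) transferred such gaps to general linear formulations. Fully exponential bounds are now known for problems such as Max-3-SAT (Pelleriti and Pokutta, 2026), whereas for Max-Cut subexponential linear programs do beat a random solution (Hopkins et al., 2020).

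We borrow the Gaussian local distributions of Charikar et al. and use the theorem of Kothari et al., but two obstacles are particular to SBT. First, a line is not a single phase: it can run fast at some hours and slowly at others, and this changes the answer. Second, a node acts in the same way at every hour. Two lines can therefore produce only circulant constraint graphs, which are full of short cycles.

Our contributions concern instances with common headway bounds $h<H$, a common window of length $L$, and a long planning period. We determine the exact worst-case ratio of the published relaxation, and we add one family of inequalities whose ratio is $\sigma/\lambda$. We then prove that local inequalities, polynomially many rounds of lifting, and weakly exponential B&B trees with local cuts cannot beat $\sigma/\lambda$ by a fixed margin, even on two lines. For many lines we prove the same for linear formulations of weakly exponential size that are independent of which nodes are counted.

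In this sense the published ratio can be improved by exactly the factor $(1+\lfloor L/h\rfloor)/\sigma$. This factor is always below 2. It equals 1 when the window is shorter than the minimum headway, as it is in all the experiments of IFKR.

Section 1.1 recalls the model, and Section 2 derives the bounds that follow from headways. Section 3 constructs the two-line instances. Section 4 treats arbitrary linear formulations. Section 5 evaluates the ratios, and Section 6 concludes.

### 1.1 Synchronization Bus Timetabling Problem

Throughout, we fix rational numbers $0<\delta<\tau$ and $w<W$, and we write

$$h=\tau-\delta,\quad H=\tau+\delta,\quad L=W-w,\quad \kappa=\Big\lfloor \frac Lh\Big\rfloor,\quad \lambda=\frac L2\Big(\frac1h+\frac1H\Big)=\frac{L\tau}{hH}.$$

Constants in $O(\cdot)$ may depend on these numbers, and in Sections 3 and 4 also on $\varepsilon$.

An instance has a set $I$ of lines, a set $B$ of nodes, and travel times $t^i_b$. It also has a set $A$ of *links*. A link $(i,j,b)$, with $i\ne j$, asks for synchronizations from line $i$ to line $j$ at node $b$. As in IFKR, synchronizations are oriented.

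The instance is *regular* if every line has $f$ trips and headway bounds $h,H$, the planning period is $T=f\tau$, and every node has the window $[w,W]$. Let $D$ be the largest value of $|t^i_b-t^j_b|$ over the links. A sequence of regular instances has *long planning periods* if $f\to\infty$ and $D/T\to0$.

The variable $X^i_p$ is the departure time of trip $p$ of line $i$. The binary variable $Y^{ij}_{pqb}$ records a synchronization of trips $p$ and $q$ on the link $(i,j,b)$. SBT maximizes the sum of all $Y$ variables subject to

$$0\le X^i_1\le H,\qquad T-H\le X^i_f\le T,\qquad h\le X^i_{p+1}-X^i_p\le H,\tag{1}$$

$$w-M(1-Y^{ij}_{pqb})\le (X^j_q+t^j_b)-(X^i_p+t^i_b)\le W+M(1-Y^{ij}_{pqb}).\tag{2}$$

Each occurrence of $M$ may be any constant that excludes no timetable when $Y^{ij}_{pqb}=0$. Lowering a $Y$ variable to zero therefore preserves feasibility. In terms of the *drift* $d_p=X_p-(p-1)\tau$, condition (1) reads

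$$d_1\in[0,H],\qquad d_f\in[-\delta,\tau],\qquad |d_{p+1}-d_p|\le\delta .\tag{3}$$

The $Y$ variables of a link form a matrix. A *half-cross* consists of an entry $(p,q)$ together with the later entries of its row and column, or together with the earlier ones. The *published relaxation* is the linear relaxation with the following inequalities of IFKR added.

- **Knapsack**, their (7)–(8): each row and each column sums to at most $\kappa+1$.
- **Half-cross**, their (11)–(14): each half-cross sums to at most $\kappa+1$ (or, in the weaker version, $2\kappa+1$).
- **Fix-sync**, their (19)–(21): the entries of a row, column or half-cross that are excluded by setting some variable $y$ to 1 sum to at most $(\kappa+1)(1-y)$.

## 2 Bounds Based on Headways

Three numbers of synchronizations per trip govern the problem. A suitable random timetable achieves $\lambda$ on every link. A link in isolation can achieve $\sigma$. The published relaxation allows $\kappa+1$.

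### 2.1 Guaranteed Synchronizations

Even headways with random phases give $L/\tau$ synchronizations per trip. It is better to let all lines run fast at the same time.

**Theorem 1.** *Every regular instance has a random timetable with at least $\lambda f-O(1+D)$ expected synchronizations on each link.*

*Proof.* We may assume $\delta(f-1)\ge\tau$. Each line independently draws $\alpha\in[0,h)$ and $\beta\in[-\delta,\tau)$ uniformly, and uses the drift

$$d_p=\max\{\alpha-\delta(p-1),\ \beta-\delta(f-p)\}.$$

Since $|\alpha-\beta|\le\tau$, we have $d_1=\alpha$ and $d_f=\beta$, so (3) holds. The maximum switches from its first term to its second at $p=f/2+O(1)$. Hence, for a constant $C$, the departures in the zone $[0,fh/2-C]$ are exactly the points of $\alpha+h\mathbb Z$ there. The departures in the zone $[fh/2+C,T-H]$ are exactly the points of $T-\tau+\beta+H\mathbb Z$ there.

Fix a link $(i,j,b)$ and the timetable of line $i$. Trip $p$ synchronizes with the departures of line $j$ in $X^i_p+t^i_b-t^j_b+[w,W]$. For $f/2-O(1+D)$ trips this interval lies in the first zone, where it contains $L/h$ departures on average. For another $f/2-O(1+D)$ trips it lies in the second zone, where it contains $L/H$. ∎

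### 2.2 Link Inequalities

The knapsack bound $\kappa+1$ can require short headways, and a line cannot keep these for the whole period. We measure the resulting loss on periodic timetables.

A *pattern of order $m$* is a pair of two-sided sequences $\xi,\xi'$ whose consecutive gaps lie in $[h,H]$ and which satisfy $\xi_{p+m}=\xi_p+m\tau$ and $\xi'_{q+m}=\xi'_q+m\tau$. We call $q$ a *partner* of $p$ if $\xi'_q-\xi_p\in[w,W]$. The *rate* of the pattern is the average number of partners of $p=0,\dots,m-1$. Let $\sigma$ be the supremum of all rates. The *link inequalities* are

$$\sum_{p,q}Y^{ij}_{pqb}\le\sigma\,\big(f+\lceil H/\delta\rceil\big)\qquad\text{for all }(i,j,b)\in A.\tag{4}$$

**Theorem 2.** *Inequalities (4) are valid for regular instances. If $\kappa\tau\le L$, in particular if $L<h$, then $\sigma=\kappa+1$. Otherwise $\nu=\kappa\delta/(\kappa H-L)$ lies in $[\frac12,1)$, and*

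$$\nu(\kappa+1)+(1-\nu)\big(1+\lfloor L/H\rfloor\big)\le\sigma\le\kappa+\nu .$$

*In this case $\sigma=\kappa+\nu$ whenever $L\le hH/(2\delta)$.*

*Proof.* By (3), $|d_f-d_1|\le H+\delta$. So $\lceil H/\delta\rceil$ extra trips suffice to continue any timetable periodically with mean headway $\tau$. Do this for both lines of a link and add the travel times. The result is a pattern of order $f+\lceil H/\delta\rceil$ that retains all synchronizations. This proves (4).

No index has more than $\kappa+1$ partners. If $\kappa\tau\le L$, the pattern $\xi_p=p\tau$, $\xi'=\xi+w$ attains this number.

Now let $\kappa h\le L<\kappa\tau$, which gives $\nu\in[\frac12,1)$. An index $p$ with $\kappa+1$ partners has consecutive partners $q,\dots,q+\kappa$, and $\xi'_{q+\kappa}-\xi'_q\le L$. Two such indices cannot have the same $q$, because that would give $L\ge\kappa h+h$. Suppose that $n$ indices $q$ in a period satisfy $\xi'_{q+\kappa}-\xi'_q\le L$. Summing these differences over a period gives

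$$\kappa m\tau\le nL+(m-n)\kappa H .$$

Thus $n\le\nu m$, and the rate is at most $\kappa+\nu$.

For the lower bound, let $\xi$ have $\nu m$ gaps equal to $L/\kappa$, followed by $(1-\nu)m$ gaps equal to $H$. The mean gap is $\tau$. Put $\xi'=\xi+w$. At least $\nu m-\kappa$ indices per period have $\kappa+1$ partners, and all have at least $1+\lfloor L/H\rfloor$. Let $m\to\infty$.

Finally, $L\le hH/(2\delta)$ means $L/h-L/H\le1$. Then $\lfloor L/H\rfloor=\kappa-1$, and the two bounds agree. ∎

In every case Theorem 2 gives $\sigma>\lambda$ and $\sigma>(\kappa+1)/2$.

### 2.3 The Published Relaxation

A fractional solution can spread each trip thinly over many partners. On a long planning period this satisfies all three published families at almost no cost.

**Theorem 3.** *On every sequence of regular instances with long planning periods, the published relaxation has value $(\kappa+1-o(1))f|A|$.*

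*Proof.* The knapsack inequalities give the upper bound.

For the lower bound, set $X^i_p=(p-1)\tau$, $n=\lfloor\sqrt f\rfloor$ and $y_0=(\kappa+1)/(2n+\kappa+2)$. For each link choose an integer $e$ with $|e\tau+t^j_b-t^i_b-w|\le\tau$. For a large integer constant $C$, put $Y^{ij}_{pqb}=y_0$ if $|q-p-e|\le n$ and $Cn\le p,q\le f-Cn$. Set all other entries to zero.

A row, a column or a half-cross meets each diagonal at most once. Its sum is therefore at most $(2n+1)y_0=(\kappa+1)(1-y_0)$, so all three families hold.

It remains to check (2) at a positive entry. There the difference of arrival times is within $(n+1)\tau$ of $w$. By (3), trip $p$ can be moved by $\delta(Cn-1)$ in either direction. For large $C$, every admissible $M$ is thus at least $2(n+1)\tau$, and (2) follows from $y_0\le\frac12$.

Each link contributes $(2n+1)y_0\,(f-O(n+D))$ to the objective. ∎

## 3 Lifting Inequalities on Two Lines

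Knapsack, half-cross and link inequalities involve one link. A fix-sync inequality involves one link and one more variable. We now allow much more.

An inequality is *$k$-local* if there are a link and a set of at most $k$ trips such that every $Y$ variable with a nonzero coefficient belongs to that link or involves one of those trips. Its $X$ coefficients are unrestricted. Let $\mathrm{LP}_k$ consist of all valid $k$-local inequalities. Already $\mathrm{LP}_1$ contains the published relaxation, the fix-sync inequalities with their best possible constants, and a complete description of each single link.

The *level-$k$ lift* of Sherali and Adams (1994) multiplies every inequality by every product of at most $k$ factors $y$ or $1-y$, where $y$ ranges over the $Y$ variables. It then substitutes $y^2=y$ and replaces each monomial by a variable.

A *$k$-local B&B tree* branches on $Y$ variables, at most once on each along a path. The bound at a leaf uses the fixings on its path and all $k$-local inequalities that are valid under those fixings.

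**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for infinitely many $f$, some regular instance with two lines, $N=O(\log f)$ nodes, one link per node, and $D=O(\sqrt T)$ has the following properties, where $k=\lceil f^c\rceil$.*

1. *Its optimum is at most $(\lambda+\varepsilon)Nf$.*
2. *The level-$k$ lift of $\mathrm{LP}_k$ has value at least $(\sigma-\varepsilon)Nf$.*
3. *Every $k$-local B&B tree whose leaves all have bounds below $(\sigma-\varepsilon)Nf$ has at least $2^k$ leaves.*

Flexible headways are essential here. With $\delta=0$, the objective of a two-line instance would be a step function of a single phase difference. With $\delta>0$, we can cut the period into blocks and give block $u$ its own phase $\varphi_u$. A travel time of $s$ blocks and $r$ phase steps then asks for $\varphi_{u+s}=\varphi_u+r$. We choose requests of this kind that contradict each other globally but look compatible on every small set of blocks.

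### 3.1 Blocks

We fix the parameters in the following order.

- Take a pattern $(\xi,\xi')$ of order $m$ and rate at least $\sigma-\varepsilon/4$, and put $P=m\tau$. Replace $m$ by a large multiple and choose a large power of two $Q$, so that $\eta=P/Q<h$ and
$$(L+3\eta)(1+3H/P)\,\frac{\tau}{hH}\le\lambda+\varepsilon/4 .\tag{5}$$
- Take $\gamma>0$ with $\gamma(L/\eta+3)\le\varepsilon/4$ and $\gamma\sigma\le\varepsilon/4$.
- Take a sufficiently large multiple $\ell$ of $m$, and put $\Lambda=\ell\tau$.
- Let an integer $S$ tend to infinity.

**Lemma 1.** *For each phase $\varphi\in\mathbb Z_Q$ there are a left block and a right block, each a list of $\ell$ departure times, with these properties.*

*(a) Any sequence of blocks started at times $0,\Lambda,2\Lambda,\dots$ is a feasible timetable.*

*(b) Let $0\le r<Q$ and $t^i_b-t^j_b=r\eta$. If line $i$ runs the left block $\varphi$ and line $j$ runs the right block $\varphi+r$, both started at time 0, then at least $(\sigma-\varepsilon/2)\ell$ pairs of trips synchronize.*

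*Proof.* Index the pattern so that $\xi_0,\xi'_0\in[0,H)$, and represent $\varphi$ in $\{0,\dots,Q-1\}$. The numbers $\tilde d_p=\xi_p+\varphi\eta-p\tau$ satisfy $|\tilde d_p|\le2P+H$ and $|\tilde d_{p+1}-\tilde d_p|\le\delta$.

For $0\le p\le\ell$, let $d_p$ be the median of $\tilde d_p$ and the two numbers $\pm\delta\min\{p,\ell-p\}$. The left block consists of the times $p\tau+d_p$ for $0\le p<\ell$. The right block is obtained from $\xi'$ in the same way. Since $d_0=d_\ell=0$ and $|d_{p+1}-d_p|\le\delta$, part (a) follows from (3).

We have $d_p=\tilde d_p$ except within $(2P+H)/\delta$ trips of either end. For trips $p,q$ away from the ends, the difference of arrival times in (b) is $\xi'_q-\xi_p$ throughout, or $\xi'_{q-m}-\xi_p$ throughout, according to whether $\varphi+r<Q$. Partners in the pattern have bounded $|q-p|$. So the count is at least $(\sigma-\varepsilon/4)\ell$ minus a constant independent of $\ell$. ∎

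### 3.2 Travel Times

The travel times must be well spread and yet have no short additive relation. Part (a) below is the random-generator argument of Alon and Roichman (1994). We write $|a|$ for the $\ell_1$ norm.

**Lemma 2.** *There are $C,c_0>0$ such that, for large $S$ and with $N=\lceil C\ln S\rceil$ and $R=\lfloor c_0\ln S\rfloor$, some vectors $s\in\{1,\dots,S\}^N$ and $r\in\{0,\dots,Q-1\}^N$ have these properties.*

*(a) For all commuting unitary operators $\Phi,\Psi$,*

$$\Big\|\frac1N\sum_{b=1}^N\Phi^{s_b}\Psi^{r_b}-\frac1{SQ}\sum_{s'=1}^S\sum_{r'=0}^{Q-1}\Phi^{s'}\Psi^{r'}\Big\|\le\gamma .$$

*(b) At most $\sqrt S$ vectors $a\in\mathbb Z^N$ have $|a|\le4R$, and among them only $a=0$ has $a\cdot s=0$.*

*Proof.* Choose all entries independently and uniformly.

By the spectral theorem, it suffices to prove (a) for scalars $\Phi=e^{\mathrm i\alpha}$ and $\Psi=e^{\mathrm i\beta}$. The difference is $2S$-Lipschitz in $\alpha$ and $2Q$-Lipschitz in $\beta$. So it suffices to bound it by $\gamma/2$ on a grid of $O(SQ/\gamma^2)$ points. By Hoeffding's inequality, each grid point fails with probability at most $4e^{-N\gamma^2/32}$. For $C=64/\gamma^2$, the total failure probability tends to zero.

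For $0<z<1$, the number of vectors with $|a|\le4R$ is at most

$$\sum_{a\in\mathbb Z^N} z^{|a|-4R}=z^{-4R}\Big(\frac{1+z}{1-z}\Big)^N .$$

Choose the constant $z$ so that the second factor is at most $S^{1/4}$, and then $c_0$ so that the first is too. Each nonzero $a$ has $a\cdot s=0$ with probability at most $1/S$. So (b) fails with probability at most $S^{-1/2}$. ∎

Put $V=\{0,\dots,S^2-1\}$ and $Z=NS^2\ell$. We define two regular instances.

- The **two-line instance** has $f=S^2\ell$ trips per line. Its links are $(1,2,b)$ for $b=1,\dots,N$, with $t^1_b=s_b\Lambda+r_b\eta$ and $t^2_b=0$. Thus $Z=Nf$, $N=O(\log f)$ and $D=O(\sqrt T)$.
- The **split instance**, needed in Section 4, has a left line and a right line for each $u\in V$, each with $\ell$ trips. Whenever $u,u+s_b\in V$, it has a link from left line $u$ to right line $u+s_b$. This link has its own node, with travel times $r_b\eta$ and $0$.

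The next lemma shows that no use of the flexible headways does much better than Theorem 1 on these instances.

**Lemma 3.** *Both instances have optimum at most $(\lambda+\varepsilon)Z$.*

*Proof.* Let $X,X'$ be any two timetables satisfying (1), each with $f\ge\ell$ trips.

*Counting pairs.* Put $g_p=X_{p+1}-X_p$ for $p<f$, and $g_f=\tau$. Let $\chi$ equal $1/g_p$ on $[X_p,X_p+g_p)$ and zero elsewhere. Define $\chi'$ from $X'$ in the same way.

On $[h,H]$ we have $1/g\le(2\tau-g)/(hH)$. Also $\sum_p g_p\ge T-2H+\tau\ge(f-3)\tau$. Hence

$$\|\chi\|_2^2=\sum_p\frac1{g_p}\le\frac{(f+3)\tau}{hH},$$

and likewise for $\chi'$. Let $J$ be an interval. Each pair with $X'_q-X_p\in J$ contributes 1 to the integral of $\chi(t)\chi'(t')$ over the region $t'-t\in J+[-H,H]$. Applying Cauchy–Schwarz for each value of $t'-t$ gives

$$\#\{(p,q):X'_q-X_p\in J\}\le(|J|+2H)\frac{(f+3)\tau}{hH}.\tag{6}$$

*Discretizing.* Let $e(v)$ be the number of departures of $X$ in $[v\eta,(v+1)\eta)$, and define $e'$ from $X'$. Since $\eta<h$, these are 0/1 vectors in $\ell^2(\mathbb Z)$ of squared norm $f$. Let $\mathcal W$ be the set of integers in $(w/\eta-1,W/\eta+1)$, so that $|\mathcal W|\le L/\eta+3$. For an integer $t$, a link with $t^i_b-t^j_b=t\eta$ has at most

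$$\bar n(t)=\sum_{z\in\mathcal W}\sum_v e(v)\,e'(v+t+z)$$

synchronizations. For each $z$, the pairs counted in $\bar n(t),\dots,\bar n(t+Q-1)$ have differences in one interval of length $(Q+1)\eta\le P+H$. By (6), (5) and the choice of a large $\ell$,

$$\frac1Q\sum_{r'=0}^{Q-1}\bar n(t+r')\le\frac{|\mathcal W|}{Q}(P+3H)\frac{(f+3)\tau}{hH}\le(\lambda+\varepsilon/2)f .\tag{7}$$

*Summing over nodes.* For the two-line instance, let $(\Psi e')(v)=e'(v+1)$ and $\Phi=\Psi^{\Lambda/\eta}$; the exponent is an integer. The objective is at most

$$\sum_{b=1}^N\sum_{z\in\mathcal W}\langle e,\Phi^{s_b}\Psi^{r_b}\Psi^ze'\rangle .$$

By Lemma 2(a) and (7), this is at most $N\big((\lambda+\varepsilon/2)f+\gamma|\mathcal W|f\big)\le(\lambda+\varepsilon)Z$.

For the split instance, collect the vectors of the left lines into $e\in\ell^2(\mathbb Z^2)$, indexed by $(u,v)$ and zero for $u\notin V$. Collect those of the right lines into $e'$. Let $\Phi$ shift $u$ and let $\Psi$ shift $v$. The same expression bounds the objective, and $\|e\|\|e'\|=S^2\ell$. For each $s'$, apply (7) with $f=\ell$ to the at most $S^2$ pairs of lines $(u,u+s')$. Lemma 2(a) then gives the same bound. ∎

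### 3.3 Local Distributions

We now make the requests look compatible on small sets. Rounding locally defined Gaussian vectors is the method of Charikar et al. (2009). The work lies in finding a valid covariance on a circulant graph.

**Lemma 4.** *There is a $c_1\in(0,1]$ such that, for large $S$ and with $n=\lfloor S^{c_1}\rfloor$, there are distributions $\mu_U$ on $\mathbb Z_Q^U$, one for each $U\subset\mathbb Z$ with $|U|\le n$, having these properties.*

*(a) If $U'\subset U$, then $\mu_{U'}$ is the marginal of $\mu_U$.*

*(b) For all $u$ and $b$, we have $\varphi_{u+s_b}=\varphi_u+r_b$ with probability at least $1-\gamma$.*

*(c) If $|U\cup U'|\le n$, and no difference $u'-u$ with $u\in U$ and $u'\in U'$ has the form $a\cdot s$ with $|a|\le R$, then $\varphi_U$ and $\varphi_{U'}$ are independent.*

*Proof.* Divide the complex plane into $Q$ equal sectors, and put $\zeta=e^{2\pi\mathrm i/Q}$. Choose $\rho<1$ so that two standard circular complex Gaussians with correlation $\rho^2$ lie in the same sector with probability at least $1-\gamma$. Put $c_1=\min\{1,\frac13c_0\ln(1/\rho)\}$, so that $n^2\rho^R\to0$.

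Write $\psi(a)=a\cdot s$, and define a function on $\mathbb Z$ by

$$K(\psi(a))=\rho^{|a|}\zeta^{a\cdot r}\quad\text{for }|a|\le R,\qquad K=0\ \text{ elsewhere}.$$

This is well defined by Lemma 2(b). We claim that, for $|U|\le n$, the Hermitian matrix $K_U=(K(v-u))_{v,u\in U}$ satisfies

$$K_U\succeq-2n^2\rho^R\,\mathrm{Id}.\tag{8}$$

The matrix splits into blocks along the cosets of $\psi(\mathbb Z^N)$. So we may translate and assume $U\subset\psi(\mathbb Z^N)$. Let $\tilde U=\psi^{-1}(U)$. By Lemma 2(b), $\psi$ is injective on each ball of radius $2R$, so each such ball contains at most $n$ points of $\tilde U$.

On each coordinate axis, cut between each two consecutive integers independently with probability $1-\rho$. The cuts partition $\mathbb Z^N$ into boxes. Points $x,x'$ share a box with probability $\rho^{|x-x'|}$.

Call $x\in\tilde U$ *good* if its box contains no point of $\tilde U$ at a distance in $(R,2R]$ from $x$. Each point fails to be good with probability at most $n\rho^R$. Write $x\approx x'$ if both points are good, share a box, and are at distance at most $R$. The definition of a good point makes this relation transitive, so it is an equivalence on the good points. For $x,x'\in\tilde U$ with $|x-x'|\le R$,

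$$0\le\rho^{|x-x'|}-\Pr[x\approx x']\le2n\rho^R.\tag{9}$$

For a nonempty set $\mathcal C\subset\tilde U$ of diameter at most $R$, let $\theta_{\mathcal C}\in\mathbb C^U$ have the entry $\zeta^{x\cdot r}$ at $\psi(x)$ for each $x\in\mathcal C$, and zeros elsewhere. Translating $\mathcal C$ by an element of $\ker\psi$ changes neither $\theta_{\mathcal C}\theta_{\mathcal C}^*$ nor the probability that $\mathcal C$ is a class of $\approx$. There are finitely many orbits under these translations. Summing over one representative of each, put

$$G=\sum_{\mathcal C}\Pr[\mathcal C\text{ is a class}]\ \theta_{\mathcal C}\theta_{\mathcal C}^*\ \succeq 0 .$$

Fix $u=\psi(x)\in U$. Each orbit whose image contains $u$ has exactly one member containing $x$. If $v-u=\psi(a)$ with $|a|\le R$, that member has $v$ in its image exactly when it contains $x+a$. Therefore

$$G(v,u)=\zeta^{a\cdot r}\Pr[x\approx x+a].$$

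For every other $v$ we have $G(v,u)=0$. By (9), each entry of $K_U-G$ has modulus at most $2n\rho^R$. This proves (8).

For large $S$, it follows that $\rho K_U+(1-\rho)\mathrm{Id}$ is positive semidefinite. Let $(z_u)_{u\in U}$ be a centered circular complex Gaussian vector with this covariance, and let $\varphi_u$ be the sector of $z_u$. Each entry of the covariance depends only on $v-u$, which gives (a). The variables $z_u$ and $\zeta^{-r_b}z_{u+s_b}$ have correlation $\rho^2$, which gives (b). In (c) all cross-covariances vanish. ∎

The $\mu_U$ are not the marginals of one distribution, but they can be made so along any single node.

**Lemma 5.** *If $U\subset V$, $|U|\le n-2$ and $1\le b\le N$, then there is a distribution of all the phases whose marginal on $U\cup\{u,u+s_b\}$ is $\mu_{U\cup\{u,u+s_b\}}$ for every $u\in V$.*

*Proof.* Draw $\varphi_U$ from $\mu_U$. For each $u_0\in\{0,\dots,s_b-1\}$, follow the progression $u_0,u_0+s_b,\dots$ until it has left $V$. Draw $\varphi_{u_0}$ from its conditional law given $\varphi_U$. Then draw each $\varphi_{u+s_b}$ from its conditional law, under $\mu_{U\cup\{u,u+s_b\}}$, given $\varphi_U$ and $\varphi_u$. Induction along the progression and Lemma 4(a) give the required marginals. ∎

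### 3.4 Proof of Theorem 4

Use the two-line instance, with $c=c_1/4$. Then $k=O(S^{c_1/2})$, so $k(N+3)+2\le n$ for large $S$. Part 1 is Lemma 3.

Every phase vector $\varphi\in\mathbb Z_Q^V$ defines a feasible solution. At time $u\Lambda$, line 1 starts its left block $\varphi_u$ and line 2 starts its right block $\varphi_u$. Set $Y^{12}_{pqb}=1$ exactly when the two trips synchronize, $p$ lies in some block $u$, and $q$ lies in block $u+s_b$.

Each $X$ variable then depends on one phase. Each $Y$ variable is either identically zero or depends on two phases. The $Y$ variables involving a given trip depend together on at most $N+1$ phases.

For a function of at most $n$ phases, let $\tilde{\mathbb E}$ denote its expectation under the corresponding $\mu_U$. For $u,u+s_b\in V$, let $F_{u,b}$ be the sum of the $Y$ variables at node $b$ between blocks $u$ and $u+s_b$. Lemmas 1(b) and 4(b) give

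$$\tilde{\mathbb E}F_{u,b}\ge(1-\gamma)(\sigma-\varepsilon/2)\ell\ge(\sigma-3\varepsilon/4)\ell .\tag{10}$$

There are at least $N(S^2-S)$ such pairs $(u,b)$.

*Part 2.* Give each monomial of the lift its value under $\tilde{\mathbb E}$. Consider a valid $k$-local inequality, with distinguished link $b$, multiplied by at most $k$ factors. Let $U$ contain the phases of these factors and of all $Y$ variables involving the $k$ distinguished trips. Then $|U|\le k(N+3)$.

Every monomial of the lifted inequality depends only on $U\cup\{u,u+s_b\}$ for some $u$. Its assigned value is therefore its true expectation under the distribution of Lemma 5. The multiplied inequality holds for every phase vector, so it holds in expectation. By (10), the objective value is at least $N(S^2-S)(\sigma-3\varepsilon/4)\ell\ge(\sigma-\varepsilon)Z$ for large $S$.

*Part 3.* We use a delayer argument in the manner of Pudlák and Impagliazzo (2000). Walk down from the root, and let $E$ be the event that all variables fixed to 1 so far equal 1. At a vertex that branches on $y$, go to the child $y=0$ if $\tilde{\mathbb E}[y\mid E]=0$. Otherwise call the vertex *free* and toss a fair coin. The event $E$ keeps positive probability. We follow the walk until it reaches a leaf or has passed $k$ free vertices.

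Suppose it reaches a leaf after fewer than $k$ free vertices. Then $E$ depends on a set $U_0$ of at most $2k$ phases. Take the point $\tilde{\mathbb E}[(X,Y)\mid E]$ and replace the variables fixed to 0 by zero. This point obeys the fixings.

It also satisfies every $k$-local inequality that is valid at the leaf. To see this, apply Lemma 5 with $U$ consisting of $U_0$ and the phases associated with the distinguished trips. Condition on $E$, and lower the same variables to zero. The result is a distribution of feasible solutions obeying the fixings, and its mean agrees with our point on the support of the inequality.

We next bound the value of the point. The zeros at vertices that were not free cost nothing, and the others cost less than $k$ in total. By Lemma 2(b), at most $2k\sqrt S$ integers lie in $U_0+\{a\cdot s:|a|\le R\}$. So, by Lemma 4(c), all but $4kN\sqrt S$ of the functions $F_{u,b}$ are independent of $E$. By (10), the bound at the leaf is at least

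$$N\big(S^2-S-4k\sqrt S\big)(\sigma-3\varepsilon/4)\ell-k\ \ge\ (\sigma-\varepsilon)Z ,$$

which is a contradiction.

Thus every walk passes $k$ free vertices. The $2^k$ outcomes of the coins lead into disjoint subtrees, and each contains a leaf. ∎

## 4 Extended Formulations

One might hope to avoid Theorem 4 by using nonlocal inequalities or new variables. For a single objective this is trivially possible, since one can state its optimal value as an inequality. The meaningful question concerns formulations that describe the network before the nodes to be counted are chosen. The published relaxation and (4) are of this kind. Since Theorems 1 and 2 hold link by link, they give the ratio $\sigma/\lambda+o(1)$ on long planning periods for every choice of nodes.

A *linear formulation* is a system of linear equations and inequalities, possibly with extra variables, whose projection contains all feasible solutions $(X,Y)$. Its *size* is its number of inequalities.

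We use two known facts. The first is due to Yannakakis (1991): the matrix of slacks of any inequalities valid for a formulation, taken at any of its points, has nonnegative rank at most the size plus one.

The second is Theorem 1.7 of Kothari et al. (2017). Let $\deg_+F$ be the least $d$ such that $F$ is a sum of nonnegative functions of at most $d$ variables each. For $x,y\in\{0,1\}^\beta$, put $g(x,y)=(-1)^{x_1+y_1+\sum_ix_iy_i}$. There are constants $c',C'>0$ with the following property. If $F:\{-1,1\}^{n'}\to\mathbb R_{\ge0}$ has mean 1 and $\beta\ge C'\log n'$, then the matrix with entries $F(g(x_1,y_1),\dots,g(x_{n'},y_{n'}))$, where all $x_i,y_i\in\{0,1\}^\beta$, has nonnegative rank at least

$$2^{\,c'\beta\,(\deg_+(F+1/n')-8\deg F)}.\tag{11}$$

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are a $c>0$ and regular instances with arbitrarily many lines, $f\ge1/\varepsilon$ and $D\le\varepsilon T$, with the following property. For every linear formulation of size less than $2^{|I|^c}$ there is a set of nodes at which its bound on the number of synchronizations exceeds $\frac{\sigma-\varepsilon}{\lambda+\varepsilon}$ times the true maximum.*

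*Proof.* Start from the split instance. It has $f=\ell$ and $D\le P$, so a large $\ell$ gives the conditions on $f$ and $D$. Encode each phase by $\omega=\log_2Q$ signs. Put $n'=\omega S^2$ and $\beta=\lceil C'\log n'\rceil$.

Replace left line $u$ and right line $u$ by copies indexed by $y_u\in(\{0,1\}^\beta)^\omega$. Replace each link by links between all copies of its first line and all copies of its second line. Each new link has its own node and the original travel times. The new instance has $|I|=2S^2\,2^{\beta\omega}=S^{O(1)}$ lines.

A vector $y=(y_u)_{u\in V}$ selects one copy of each line. Let $B_y$ be the set of nodes joining selected copies. These form a copy of the split instance, so by Lemma 3 the true maximum for $B_y$ is at most $(\lambda+\varepsilon)Z$. Suppose that a formulation gives a bound of at most $(\sigma-\varepsilon)Z$ for every $B_y$. We show that it is large.

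For each $x=(x_u)_{u\in V}$ of the same shape as $y$, define a feasible solution as follows. Copy $y_u$ of left or right line $u$ runs the left or right block whose phase has the signs $g(x_{u,1},y_{u,1}),\dots,g(x_{u,\omega},y_{u,\omega})$. Every synchronization is recorded.

At this solution, the slack of the bound for $B_y$ is the function

$$F(\varphi)=(\sigma-\varepsilon)Z-\sum_{u,b}F_{u,b}(\varphi),$$

evaluated at the signs $g(x_{u,i},y_{u,i})$. Every sign vector occurs, so $F\ge0$. Also $\deg F\le2\omega$.

By Lemma 4(a), $\tilde{\mathbb E}$ extends to a linear functional on the span of the functions of at most $n$ signs. It is nonnegative on each nonnegative function of at most $n$ signs. By (10), $\tilde{\mathbb E}F\le-\varepsilon Z/8$ for large $S$. In particular $F\ne0$, and its uniform mean $\bar F$ lies in $(0,\sigma Z]$. Thus $\tilde{\mathbb E}(F+\bar F/n')<0$ for large $S$, and so

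$$\deg_+(F/\bar F+1/n')>n .$$

By (11) and the factorization bound, the size is at least $2^{c'\beta(n-16\omega)}-1$. Since $n=\lfloor S^{c_1}\rfloor$ and $|I|=S^{O(1)}$, this is at least $2^{|I|^c}$ for some $c>0$ and all large $S$. ∎

## 5 Worst-Case Ratios

Theorem 1 bounds the optimum from below, and Theorem 4(1) shows that this bound is asymptotically attained. Together with Theorems 2 and 3, this gives the following.

**Corollary 6.** *Over sequences of regular instances with long planning periods, the supremum of the limiting ratio of bound to optimum is $(\kappa+1)/\lambda$ for the published relaxation. It is $\sigma/\lambda$ once (4) is added. Both values are approached with two lines. The quotient $(\kappa+1)/\sigma$ is less than 2, is at most $4/3$ if $L\le hH/(2\delta)$, and equals 1 if $L<h$.*

Theorems 4 and 5 show that the methods they cover cannot lower $\sigma/\lambda$ by any fixed amount. For $L<h$, this ratio is the harmonic mean of the two headway bounds divided by the window length:

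$$\frac{\sigma}{\lambda}=\frac{2hH}{(h+H)L}=\Big(1-\frac{\delta^2}{\tau^2}\Big)\frac{\tau}{L}.$$

Table 1 evaluates the formulas for headways between 12 and 18 minutes. Its first two window lengths lie in the range used by IFKR.

| $L$ (minutes) | $\kappa+1$ | $\sigma$ | Published ratio | Ratio with (4) |
|---|---|---|---|---|
| 6 | 1 | 1 | 2.40 | 2.40 |
| 9 | 1 | 1 | 1.60 | 1.60 |
| 12 | 2 | 1.5 | 2.40 | 1.80 |
| 14 | 2 | 1.75 | 2.06 | 1.80 |
| 15 | 2 | 2 | 1.92 | 1.92 |
| 24 | 3 | 2.5 | 1.80 | 1.50 |

*Table 1: Worst-case ratios on long planning periods for $\tau=15$ and $\delta=3$.*

## 6 Conclusions

For regular instances with long planning periods, we have found the exact worst-case ratio of the published relaxation and the exact extent to which local cuts or small formulations can improve it. With short windows, the knapsack inequalities already give the best ratio. Half-cross inequalities, tighter constants in the fix-sync inequalities (19)–(21) of IFKR, and deeper lifting cannot change it. With longer windows, the link inequalities (4) supply all of the available improvement.

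These statements are asymptotic, and the exponents $c$ are small. They do not conflict with the small gaps observed for 13 to 18 trips per line on sparse networks. Theorem 4 also does not cover cuts that involve many nodes and many trips at once, such as the aggregated inequality (18) of IFKR with an exact constant. Indeed, the Fourier argument of Lemma 3 yields such a cut for our two-line instances.

Several questions remain. We have not computed $\sigma$ for all $L>hH/(2\delta)$, and we have not determined the ratio when travel times are comparable with the planning period. It would also be useful to know whether Theorem 4 needs logarithmically many nodes, and how far spectral or semidefinite bounds can go below $\sigma/\lambda$ on general instances.
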